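# Learning from Kolmogorov Complexity by Hashing and Padding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kabanets (CCC 2023) proved that if $\mathsf{MK^tP}$ has an errorless randomized polynomial-time heuristic over the uniform distribution, then polynomial-size circuits are agnostically PAC-learnable in polynomial time, from random examples, over every distribution with a polynomial-size sampler. They reached the same conclusion from such a heuristic for $\mathsf{MKTP}$ when the learner is given the sampler, and from $\mathsf{MKTP}\in\mathsf{BPP}$ when it is not.

We prove all three statements by one short argument, whose only tools are the leftover hash lemma and Hoeffding's inequality.

- For $\mathsf{MK^tP}$ we match their sample complexity.
- For $\mathsf{MKTP}$ the average-case assumption suffices even if the learner knows only a bound on the size of the sampler. This answers one of their open questions. Our sample complexity grows with that bound, so we do not recover the sampler-independent count that they state for explicitly given samplers.

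**Keywords and phrases** agnostic learning, Kolmogorov complexity, natural properties, hashing

## 1 Introduction

An algorithm that tells simple strings from random ones can often be made to learn. Carmosino, Impagliazzo, Kabanets and Kolokolova [4] showed this for natural properties against circuits [19], with learners that use membership queries. Hirahara and Nanashima [12] obtained agnostic learners that use only random examples, over unknown samplable distributions, assuming that all of $\mathsf{NP}$ is easy on average. Goldberg and Kabanets [6] then showed that one problem is enough: $\mathsf{MK^tP}$, which asks for the time-bounded Kolmogorov complexity of a string. They also treated $\mathsf{MKTP}$, the corresponding problem for the measure $\mathsf{KT}$, which is closer to circuit size.

The difficulty is that a heuristic is only promised to work on uniform strings, and the examples are not uniform. The paper [6] overcomes this in three ways.

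- For $\mathsf{MK^tP}$, it builds a worst-case approximation algorithm from a generator reconstruction and probabilistic Kolmogorov complexity. It then applies a coding theorem and symmetry of information.
- For average-case $\mathsf{MKTP}$, it inverts the sampler distributionally, so the sampler must be known.
- For worst-case $\mathsf{MKTP}$, it proves a second coding theorem.

We replace all three by one operation: hash the examples and pad the result with random bits.

▶ **Theorem 1** (Informal version). *Suppose that $\mathsf{MK^tP}$ or $\mathsf{MKTP}$ has an efficient one-sided error heuristic over the uniform distribution. Then polynomial-size circuits are agnostically PAC-learnable in polynomial time over every ensemble of distributions with polynomial-size samplers. The learner needs a bound on the size of the sampler, but not the sampler itself.*

This contains Theorems 1, 2 and 3 of [6].

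### 1.1 Results

Let $\mathsf{Samp}[T(n)]/a(n)$ be the class of ensembles samplable in time $T(n)$ with $a(n)$ bits of advice. The learner knows $T(n)$ and $a(n)$, but not the advice. The notation $\widetilde O(Z)$ hides factors polylogarithmic in $Z$. A *natural property* (Definition 6) is the form of one-sided heuristic that we use.

▶ **Theorem 2** (Learning from $\mathsf{MK^tP}$). *Suppose that $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$, or just that $\mathsf K^t$ has a natural property. Then for all time-constructible $s,T,a$ and all $\varepsilon,\delta\in(0,1)$, the class $\mathsf{SIZE}[s(n)]$ is $\varepsilon$-agnostic PAC-learnable on $\mathsf{Samp}[T(n)]/a(n)$ with confidence $1-\delta$,*

- *in time $\mathsf{poly}(n,s(n),T(n),a(n),\varepsilon^{-1},\log(2/\delta))$, and*
- *from $\widetilde O\big((s(n)+a(n)+\log T(n))^3\,\varepsilon^{-8}\big)\cdot\log(2/\delta)$ examples.*

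▶ **Theorem 3** (Learning from $\mathsf{MKTP}$). *Suppose that $(\mathsf{MKTP},\mathcal U)\in\mathsf{AvgBPP}$, or just that $\mathsf{KT}$ has a natural property. Then the conclusion of Theorem 2 holds with the number of examples replaced by*
$$\widetilde O\big((s(n)+a(n)+T(n))^3\,\varepsilon^{-14}\big)\cdot\log(2/\delta).$$

**Proof of Theorems 2 and 3.** Combine Proposition 7, Theorem 15 and Theorem 10, using the largest power of two below $\varepsilon/4$ as the accuracy parameter. ◀

Theorem 2 gives [6, Theorem 5] with its full quantitative bounds; the dependence on $\delta$ is suppressed there. Theorem 3 gives [6, Theorem 6] from a weaker assumption, and it answers the second question in [6, Section 5].

Theorem 3 also gives [6, Theorem 4], with one exception. That theorem concerns explicitly given samplers and states the sample bound $((s+n)^3\varepsilon^{-26})^{1+o(1)}$, which does not depend on the sampler. We obtain this bound when $T,a\le(s+n)^{1+o(1)}$, but not for larger samplers.

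As far as we can see, the proof in [6] does not reach it for larger samplers either. The proof of Theorem 36 there applies a refuter for size $s$ to $f\circ C_n$, where $C_n$ is the sampling circuit, although this composition may have size $s+|C_n|$. With $s+|C_n|$ in place of $s$, their bound does follow from Theorem 3. We return to this point in Section 5.

### 1.2 Techniques

As in [12, 6], it suffices to *refute*: to tell uniform labels from labels that correlate with a small circuit.

Take a block $z=(X,b)$ of $m$ labeled examples from a distribution $D$, and let $\ell$ be the number of coins needed to generate such a block. We hash $z$ to $k$ bits and append uniform bits until there are slightly more than $\ell$ bits in all. Suppose that $k$ is a little below $\log(1/D^m(X))+m$.

- If the labels are uniform, then $z$ has more than $k$ bits of entropy, and the whole string looks uniform.
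- If the labels are correlated, then $z$ is likelier, by a factor $2^{\Omega(\varepsilon^2m)}$, under a sampler $S$ that knows the circuit. It then has so many preimages under $S$ that *the padding is statistically close to a hash of a random preimage $w$*. The modified string is determined by $w$ and the hash function, so it is compressible.

The sampler $S$ and the preimage $w$ appear only in the analysis.

The refuter does not know the right $k$. It replaces the labels by its own coin flips and takes the largest $k$ at which the heuristic notices nothing. It does this for many blocks, one after another, and each block saves a few bits of description. For $\mathsf K^t$, the savings must pay for describing $S$. For $\mathsf{KT}$, they must also pay for running $S$ once. This is the only difference between the two cases.

### 1.3 Related Work

The idea of refuting by detecting compressibility is due to Hirahara and Nanashima [12]. It was extended to randomized heuristics in [7] and to the present assumptions in [6]. The recent survey [8] covers this line of work. In [13], algorithms that approximate time-bounded Kolmogorov complexity are used for more general inference tasks.

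Our ingredients have earlier sources.

- Hashing both the output and the coins of a sampler comes from Impagliazzo and Levin [15], and from the pseudorandom generator of Håstad, Impagliazzo, Levin and Luby [9]. Hashing the coins also underlies the coding theorems in [2, 6], which likewise use blocks to control the time in $\mathsf{KT}$.
- The map $z\mapsto(H,Hz)$ is Hirahara's direct product generator [10]. Concatenations of such generators with separately chosen lengths appear in proofs of symmetry of information [11].
- The reduction from learning to refutation is due to Kothari and Livni [18], and [6] uses it as a black box. We include a short proof, built from Yao's hybrid argument [20] and the relabeling boosters of Feldman [5] and of Kalai and Kanade [16].

Our contribution is to apply the heuristic directly to padded hashes and to let it choose their lengths. No Kolmogorov complexity is ever estimated, and no function is inverted.

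## 2 Preliminaries

Logarithms are to base 2. Labels and concepts take values in $\{\pm1\}$ and are stored as bits.

### 2.1 Average-case Complexity

Our instances consist of a string and some unary parameters. Under $\mathcal U$, the string is uniform and the parameters are fixed.

▶ **Definition 4** ($\mathsf{AvgBPP}$ [3]). *We write $(L,\mathcal U)\in\mathsf{AvgBPP}$ if some randomized algorithm, given an instance and $\varphi>0$, answers $0$, $1$ or $\bot$ in time polynomial in the instance length and $1/\varphi$, subject to two conditions.*

1. *On every instance, it gives the wrong bit with probability at most $1/10$.*
2. *For every length and every setting of the parameters, all but a $\varphi$ fraction of the strings receive $\bot$ with probability less than $1/10$.*

### 2.2 Time-bounded Kolmogorov Complexity

Fix a universal machine $U$ with the usual logarithmic simulation overhead.

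▶ **Definition 5** ($\mathsf K^t$ and $\mathsf{KT}$ [1]). *$\mathsf K^t(y)$ is the least length of a string $d$ from which $U$ prints $y$ within $t$ steps. $\mathsf{KT}(y)$ is the least value of $|d|+t$ such that $U$, with random access to $d$, returns any requested bit of $y$, or the marker for its end, within $t$ steps. The associated languages are*
$$\mathsf{MK^tP}=\{(y,1^\sigma,1^t):\mathsf K^t(y)\le\sigma\},\qquad \mathsf{MKTP}=\{(y,1^\sigma):\mathsf{KT}(y)\le\sigma\}.$$

Throughout, $\mu$ denotes either measure. When $\mu=\mathsf K^t$, the algorithm below also receives $1^t$, and its guarantees hold for every $t$.

▶ **Definition 6** (Natural property). *A natural property for $\mu$ is a randomized polynomial-time algorithm $A$, with constants $\alpha<\beta$, such that for every $N>5$:*

1. *$A$ accepts each $y\in\{0,1\}^N$ with $\mu(y)\le N-5$ with probability at least $\beta$;*
2. *$A$ accepts a uniform $y\in\{0,1\}^N$ with probability at most $\alpha$.*

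A one-sided error heuristic, which accepts all yes-instances and rejects a constant fraction of all strings, is the case $\beta=1$.

▶ **Proposition 7.** *If $(\mathsf{MK^tP},\mathcal U)\in\mathsf{AvgBPP}$, then $\mathsf K^t$ has a natural property. The same holds for $\mathsf{MKTP}$ and $\mathsf{KT}$.*

**Proof.** Run the heuristic with $\sigma=N-5$ and $\varphi=1/20$, and accept unless it answers $0$. Yes-instances are accepted with probability at least $9/10$. By counting descriptions, they make up at most $1/16$ of all strings. So a uniform string is accepted with probability at most $1/16+1/20+2/10<1/3$. ◀

### 2.3 Agnostic PAC-Learning and Refutation

Circuit size counts the inputs, so $n\le s$. A circuit of size $s$ has an $O(s\log s)$-bit description, from which it can be evaluated in time $\widetilde O(s)$.

A distribution in $\mathsf{Samp}[T]/a$ is the output on $\{0,1\}^n$ of $U$, run for $T\ge n$ steps on $n$, an $a$-bit program and $T$ coins. Allowing an arbitrary sampling machine changes $a$ to $a+O(1)$ and $T$ to $O(T\log T)$, which affects none of our bounds.

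For a target $f$ and a distribution $D$, put $\mathsf{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$ and $\mathsf{opt}=\min_{c\in\mathcal C}\mathsf{err}(c)$.

▶ **Definition 8** (Agnostic learning [17]). *An algorithm $\varepsilon$-agnostically learns $\mathcal C$ on $D$ with confidence $1-\delta$ if, for every $f:\{0,1\}^n\to\{\pm1\}$, given independent examples $(x,f(x))$ with $x\sim D$, it outputs with probability at least $1-\delta$ a circuit $h$ with $\mathsf{err}(h)\le\mathsf{opt}+\varepsilon$. A class of distributions must be handled by a single algorithm.*

▶ **Definition 9** (Refuter). *An $\varepsilon$-refuter for $\mathcal C$ on $D$ is a randomized algorithm that receives $M$ i.i.d. pairs $(x,b)$ with $x\sim D$, and satisfies the following.*

- ***Correlative case:*** *if $\mathbb E[b\,c(x)]\ge\varepsilon$ for some $c\in\mathcal C$, it accepts with probability at least $1-\varepsilon$.*
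- ***Random case:*** *if $b$ is uniform and independent of $x$, it accepts with probability at most $\varepsilon$.*

▶ **Theorem 10** (Learning from refutation, after [18]). *Let $\varepsilon\le1/2$ be a power of two, and let $M\ge1/\varepsilon$. An $\varepsilon$-refuter for $\mathcal C$ on $D$ that uses $M$ examples yields a $4\varepsilon$-agnostic learner for $\mathcal C$ on $D$, with confidence $1-\delta$, that uses $O(M^3\varepsilon^{-2}\log(2/\delta))$ examples. The learner depends only on the refuter. Its running time is polynomial in $n$, $M$, $\log(2/\delta)$ and the running time of the refuter.*

We prove this in Section 4.2.

### 2.4 Probabilistic Tools

Hoeffding's inequality [14] says that an average of $m$ independent $[-1,1]$-valued variables exceeds its mean by $\lambda$ or more with probability at most $e^{-m\lambda^2/2}$. The same bound holds for the lower tail.

Two distributions are *$\gamma$-close* if their statistical distance is at most $\gamma$. Matrix products are over $\mathbb F_2$.

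▶ **Lemma 11** (Leftover hash lemma [9]). *Let $W\subseteq\{0,1\}^\ell$ satisfy $|W|\ge2^j/\gamma^2$. If $w$ is uniform in $W$ and $H$ is an independent uniform $j\times\ell$ binary matrix, then $(H,Hw)$ is $\gamma$-close to uniform.*

## 3 Hashing and Padding

Fix $n,s,T,a$, a distribution $D\in\mathsf{Samp}[T]/a$, and a power of two $\varepsilon\le1/2$. For a positive integer $r$, chosen in Section 4.1, put
$$\gamma=2^{-r},\qquad m=128\,r/\varepsilon^2,\qquad \ell=m\,(T+\log(8/\varepsilon)).$$
A *block* is a pair $z=(X,b)$, where $X=(x_1,\dots,x_m)$ is in the support of $D^m$ and $b\in\{\pm1\}^m$. We extend it with zeros to a string of $\ell$ bits.

For $0\le k\le\ell$, the *padded hash* of $z$ is the random string
$$E_k(z)=(H,\ H_{\le k}\,z,\ v).$$
Here $H$ is a uniform $(\ell+2r)\times\ell$ binary matrix, $H_{\le k}$ consists of its first $k$ rows, and $v$ consists of $\ell+2r-k$ fresh uniform bits. The length of $E_k(z)$ is $B=(\ell+2r)(\ell+1)$ for every $k$, and $E_0(z)$ is uniform.

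The ideal hash length is
$$\kappa(X)=\max\big\{0,\ \lfloor\log(1/D^m(X))\rfloor+m-3r\big\}.$$
Since $D^m(X)\ge2^{-mT}$, we have $\kappa(X)\le\ell$. We first show that at this length, a block with uniform labels usually goes unnoticed.

▶ **Lemma 12** (Uniform labels). *Let $F$ be a randomized test that accepts a uniform $B$-bit string with probability $p$. Call $X$ exposed if, with $X$ fixed and $u\in\{\pm1\}^m$ uniform, $F$ accepts $E_{\kappa(X)}(X,u)$ with probability greater than $p+\gamma$. Then $X\sim D^m$ is exposed with probability at most $\ell\gamma$.*

**Proof.** Let $V_k$ be the set of exposed $X$ with $\kappa(X)=k$. The set $V_0$ is empty, so let $1\le k\le\ell$.

Suppose that $|V_k|\,2^m\ge2^{k+2r}$. By Lemma 11, $E_k(X,u)$ is then $\gamma$-close to uniform for $(X,u)$ uniform in $V_k\times\{\pm1\}^m$. This is impossible, because every $X\in V_k$ is exposed. Hence $|V_k|<2^{k+2r-m}$.

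Each $X\in V_k$ has $D^m(X)\le2^{-(k+3r-m)}$, so $V_k$ has probability at most $2^{-r}=\gamma$. Summing over $k$ proves the lemma. ◀

Next fix $c\in\mathsf{SIZE}[s]$. Let $S$ be the sampler that draws $X\sim D^m$ and independently sets each $b_j$ equal to $c(x_j)$ with probability $1/2+\varepsilon/8$, and to $-c(x_j)$ otherwise. It uses $\ell$ coins, and we write $S(w)$ for the block produced from coins $w$. Writing $H_{>k}$ for the remaining rows of $H$, define
$$G(k,H,w)=(H,\ H_{\le k}\,S(w),\ H_{>k}\,w).$$

▶ **Lemma 13** (Correlated labels). *Let $z=(X,b)$ be a block with $\sum_jb_jc(x_j)\ge\varepsilon m/2$, and let $\kappa(X)\le k\le\ell$. Then $E_k(z)$ is $\gamma$-close to a distribution supported on outputs of $G$.*

**Proof.** Since $1+\xi\ge e^{\xi-\xi^2}$ for $|\xi|\le1/2$,
$$\prod_{j=1}^m\Big(1+\frac\varepsilon4\,b_jc(x_j)\Big)\ \ge\ \exp\Big(\frac{\varepsilon^2m}{8}-\frac{\varepsilon^2m}{16}\Big)\ =\ e^{8r}\ \ge\ 2^{8r}.$$
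The probability that $S$ outputs $z$ is this product times $D^m(X)\,2^{-m}$. As $k\ge\kappa(X)$, we have $D^m(X)\,2^{-m}\ge2^{-k-3r-1}\ge2^{-k-4r}$. Therefore
$$|S^{-1}(z)|\ \ge\ 2^{\ell+4r-k}\ =\ 2^{\ell+2r-k}/\gamma^2.$$
Let $w$ be uniform in $S^{-1}(z)$. By Lemma 11, $(H_{>k},H_{>k}w)$ is $\gamma$-close to $(H_{>k},v)$. Both pairs are independent of $H_{\le k}$, and $S(w)=z$. So $G(k,H,w)$ is $\gamma$-close to $E_k(z)$. ◀

Outputs of $G$ are compressible because its input is shorter than its output.

▶ **Lemma 14** (Descriptions). *There is an absolute constant $C_0$ with the following property. Suppose that $n,s,T,a,1/\varepsilon,\ell$ and $q$ are all less than $2^r$. Let $y$ be a concatenation of $q$ outputs of $G$, of length $N=qB$. Then $\mu(y)\le N-qr+\tau$, where*
$$\tau=\begin{cases}C_0\,(s\log s+a+r)&\text{if }\mu=\mathsf K^t\text{ with }t=(N+s+a)^{C_0},\\[2pt] m\,(s+a+T)\,r^{C_0}&\text{if }\mu=\mathsf{KT}.\end{cases}$$

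**Proof.** An input $(k,H,w)$ of $G$ takes $r+(\ell+2r)\ell+\ell=B-r$ bits. Describe $y$ by its $q$ inputs, preceded by a header. The header holds a decoding program, the numerical parameters, the program for $D$ and the circuit $c$, so it has $O(s\log s+a+r)$ bits. All of $y$ can be printed from this description in time $\mathsf{poly}(N,s,a)$. This proves the bound for $\mathsf K^t$.

To compute one bit of $y$, locate the relevant input of $G$ by arithmetic on $O(r)$-bit numbers. The bit is either an entry of $H$, or the inner product of one row of $H$ with $S(w)$ or with $w$. Computing $S(w)$ takes $m$ runs of the sampler for $D$ and $m$ evaluations of $c$. The total time is $m(s+a+T)\,r^{O(1)}$, which proves the bound for $\mathsf{KT}$. ◀

## 4 Agnostic Learning from Natural Properties

### 4.1 The Refuter

▶ **Theorem 15.** *Suppose that $\mu$ has a natural property, and let $\varepsilon\le1/2$ be a power of two. There is an algorithm that, given $n,s,T,a,\varepsilon$, is an $\varepsilon$-refuter for $\mathsf{SIZE}[s]$ on every $D\in\mathsf{Samp}[T]/a$. It runs in time $\mathsf{poly}(s,T,a,\varepsilon^{-1})$, and the number of examples it uses is*
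$$\widetilde O\big((s+a+\log T)\,\varepsilon^{-2}\big)\ \text{ if }\mu=\mathsf K^t,\qquad \widetilde O\big((s+a+T)\,\varepsilon^{-4}\big)\ \text{ if }\mu=\mathsf{KT}.$$

**Proof.** Let $A,\alpha,\beta$ be as in Definition 6, and let $\tau$ and $t$ be as in Lemma 14. Put
$$\Lambda=(s+a+T)/\varepsilon,\qquad r=\lceil C\log\Lambda\rceil,\qquad q=\lceil(\tau+5)/r\rceil .$$
We have $q\ell\le(\Lambda r)^{O(1)}$, with an exponent that does not depend on $C$. So for a large enough constant $C$, the hypothesis of Lemma 14 holds and
$$5q\ell\gamma\le(\beta-\alpha)/4.\tag{1}$$
By the choice of $q$, every concatenation $y$ of $q$ outputs of $G$ has $\mu(y)\le N-5$.

**The test.** The input consists of $q$ blocks $(X_1,b_1),\dots,(X_q,b_q)$. With the $X_i$ held fixed, let $p(k_1,\dots,k_i)$ be the probability that $A$ accepts
$$E_{k_1}(X_1,u_1)\ \cdots\ E_{k_i}(X_i,u_i)$$
followed by $(q-i)B$ uniform bits, where $u_1,\dots,u_i$ are fresh uniform labels. All padded hashes use independent randomness. Estimating $p$ requires no further examples.

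1. For $i=1,\dots,q$, estimate $p(k_1,\dots,k_{i-1},k)$ for each $k\in\{0,\dots,\ell\}$ from $O(r/\gamma^2)$ runs of $A$. Let $k_i$ be the largest $k$ whose estimate is at most $\alpha+(3i-1)\gamma$, or $0$ if there is none.
2. Output the answer of $A$ on $E_{k_1}(X_1,b_1)\cdots E_{k_q}(X_q,b_q)$.

Call Step 1 *accurate* if every estimate is within $\gamma$ of the truth. By Hoeffding's inequality, this fails with probability at most $q(\ell+1)\gamma$. When Step 1 is accurate,
$$p(k_1,\dots,k_i)\le\alpha+3i\gamma\qquad\text{for }0\le i\le q.\tag{2}$$
For $i=0$ this is Definition 6. For $i\ge1$ we have $p(k_1,\dots,k_{i-1},0)=p(k_1,\dots,k_{i-1})$, so by induction $k=0$ meets the threshold. Hence $k_i$ meets it too, which gives (2).

**Random Case.** Step 1 never reads the labels. Given the $X_i$ and the $k_i$, Step 2 therefore accepts with probability exactly $p(k_1,\dots,k_q)$. By (2), the test accepts with probability at most
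$$\alpha+3q\gamma+q(\ell+1)\gamma\ \le\ \alpha+5q\ell\gamma.$$

**Correlative Case.** Let $c\in\mathsf{SIZE}[s]$ have correlation at least $\varepsilon$ with the labels, and define $G$ from $c$ and $D$.

Fix $i$, and condition on $X_1,\dots,X_{i-1}$ and $k_1,\dots,k_{i-1}$. These are independent of $X_i$. Let $F$ be the test that runs the experiment defining $p(k_1,\dots,k_{i-1})$ with its own input in place of the $i$-th group of $B$ bits. By Lemma 12, except with probability $\ell\gamma$,
$$p(k_1,\dots,k_{i-1},\kappa(X_i))\le p(k_1,\dots,k_{i-1})+\gamma .$$
If this holds and Step 1 is accurate, then by (2) the estimate for $\kappa(X_i)$ is at most $\alpha+3(i-1)\gamma+2\gamma$. It meets the threshold, so $k_i\ge\kappa(X_i)$.

By Hoeffding's inequality, block $i$ also satisfies the correlation hypothesis of Lemma 13, except with probability $e^{-\varepsilon^2m/8}\le\gamma$.

Thus Lemma 13 applies to all $q$ blocks, except with probability $q(\ell+1)\gamma+q\ell\gamma+q\gamma$. When it does, the string in Step 2 is $q\gamma$-close to a distribution on concatenations of $q$ outputs of $G$. The algorithm $A$ accepts each such concatenation with probability at least $\beta$. So the test accepts with probability at least
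$$\beta-q(2\ell+3)\gamma\ \ge\ \beta-5q\ell\gamma.$$

**Amplification and cost.** By (1), the two cases lie on opposite sides of $(\alpha+\beta)/2$, each at distance at least $(\beta-\alpha)/4$. Repeat the test $O(\log(1/\varepsilon))$ times on fresh examples, and accept if the fraction of accepting runs exceeds $(\alpha+\beta)/2$. Both errors are then at most $\varepsilon$.

The running time is polynomial because $1/\gamma=\mathsf{poly}(\Lambda)$. Each repetition uses $qm=O((\tau+r)/\varepsilon^2)$ examples, and substituting $\tau$ gives the stated bounds. ◀

### 4.2 From Refutation to Learning

**Proof of Theorem 10.** By drawing examples that are then ignored, we may assume that $M$ is a power of two. Write $\langle\phi,\psi\rangle=\mathbb E_{x\sim D}[\phi(x)\psi(x)]$, and fix $c\in\mathcal C$ with $\mathsf{err}(c)=\mathsf{opt}$.

**A weak hypothesis.** Suppose that we can draw examples with $x\sim D$ and $\mathbb E[b\mid x]=\rho(x)$. Let $\Delta$ be the refuter's acceptance probability on these examples minus its acceptance probability on uniform labels. If $\langle\rho,c\rangle\ge\varepsilon$, then $\Delta\ge1-2\varepsilon$. Otherwise $\Delta\ge-\varepsilon$. In both cases $\Delta\ge\langle\rho,c\rangle-2\varepsilon$.

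Draw $M$ examples and a uniform position $i\in[M]$. Replace the labels after position $i$ by uniform ones, and fix random coins for the refuter. Let $F(x,b)\in\{0,1\}$ be its answer when $(x,b)$ is put in position $i$, and set
$$g(x)=\tfrac M2\big(F(x,1)-F(x,-1)\big).$$
Changing the label in position $i$ from a uniform one to one with mean $\rho(x)$ adds $\langle\rho,g\rangle/M$ to the expectation of $F$. In expectation, these differences telescope over the $M$ positions, so
$$\mathbb E\langle\rho,g\rangle=\Delta\ge\langle\rho,c\rangle-2\varepsilon.\tag{3}$$

**Boosting.** Let $h_0=0$ and $\eta=\varepsilon/M^2$. Given $h_j:\{0,1\}^n\to[-1,1]$, randomly relabel fresh examples so that their labels have mean $\rho_j=(f-h_j)/2$, and obtain $g_j$ as above. Put $v_j=g_j-\operatorname{sgn}h_j$, where $\operatorname{sgn}0=1$, and let $h_{j+1}$ be $h_j+\eta v_j$ clipped to $[-1,1]$. The values of $h_j$ are multiples of $\eta$, so the relabeling can be done exactly with fair coins.

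We have $h_j\cdot(c-\operatorname{sgn}h_j)\le0$ pointwise. Conditioned on the earlier rounds, (3) therefore gives
$$\mathbb E\langle\rho_j,v_j\rangle\ \ge\ \tfrac12\langle f,\,c-\operatorname{sgn}h_j\rangle-2\varepsilon\ =\ \mathsf{err}(\operatorname{sgn}h_j)-\mathsf{opt}-2\varepsilon .$$
Let $\Phi_j=\langle f-h_j,f-h_j\rangle$. Clipping cannot increase the distance to $f$, and $|v_j|\le M$, so
$$\Phi_{j+1}\le\Phi_j-4\eta\langle\rho_j,v_j\rangle+\eta^2M^2 .$$
Call $h_j$ *good* if $\mathsf{err}(\operatorname{sgn}h_j)\le\mathsf{opt}+3\varepsilon$. If $h_j$ is not good, then $\Phi$ falls in expectation by at least $4\eta\varepsilon-\eta^2M^2=3\varepsilon^2/M^2$.

Run $J=M^2/\varepsilon^2$ rounds, and let $\pi$ be the probability that none of $h_0,\dots,h_{J-1}$ is good. For the analysis, freeze $\Phi$ at the first good index. Its expected total decrease is at least $J\pi\cdot3\varepsilon^2/M^2=3\pi$. Since $\Phi_0=1$ and $\Phi\ge0$, we get $\pi\le1/3$.

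Repeat the procedure $O(\log(2/\delta))$ times, so that some candidate is good with probability at least $1-\delta/2$. With $O(\varepsilon^{-2}\log(2J/\delta))$ fresh examples, estimate the errors of all candidates $\operatorname{sgn}h_j$ to within $\varepsilon/2$, failing with probability at most $\delta/2$. The candidate with the least estimate then has error at most $\mathsf{opt}+4\varepsilon$.

The total number of examples is $O(JM\log(2/\delta))$. Each $h_j$ is evaluated by $2j$ calls to the refuter, so the running time and the size of the hypothesis are polynomial. ◀

## 5 Open questions

Can the dependence on the sampler be removed from the sample bound of Theorem 3 when the sampler is given, as [6, Theorem 4] states? We expect this to be hard, for a reason that we only sketch. A learner using $Q$ examples, whatever the sampler, could be run on the uniform distribution over $Q/\varepsilon$ points drawn from an arbitrary distribution, one of them an unlabeled test point. It would rarely need the label of that point, and by symmetry it would predict the label well. This would give distribution-free learning, which fails relative to an oracle under which $\mathsf{DistNP}\subseteq\mathsf{AvgP}$ [12].

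Our strings can be compressed by only a small fraction of their length, while natural properties against polynomial-size circuits detect only far greater compression. Can padded hashes be stretched enough, without knowledge of the target, to learn from random examples using such a property?
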